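# Which Encoding Schemes Are Certifiable? A Trichotomy for Noisy Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase damping on the encoding gates of a quantum classifier yields a robustness certificate, but the certificate can lie far below the true robustness. We determine for which noise the true robustness can be computed. Fix a finite-dimensional encoding gate $e^{-i\theta H}$ followed by any noise channel, and allow an arbitrary circuit around the encoding gates. The task is to decide, up to a small constant score margin, whether an $\ell_\infty$ ball contains an adversarial example. The ball may move the vector of encoding angles by a constant Euclidean distance.

There are exactly three cases, and linear algebra on the Kraus operators tells them apart. The task is BQP-complete, NP-complete under quantum reductions, or QCMA-complete. For $\ell_2$ balls the same holds, except that the middle case is equivalent to optimization over real product states. The first case occurs exactly when the noise contains Gaussian randomized smoothing as a factor. We also prove unconditional bounds on the number of circuit runs. With $N$ nontrivial encoding gates and a large constant radius $r$, it is $N^{\Theta(r^2)}$ in the first two cases and $2^{\tilde\Theta(\sqrt N)}$ in the third.

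## I. Introduction

A quantum classifier reads classical data through parameterized gates, so an adversary who changes the data changes the gate angles. Saxena et al. [1] observed that a suitable dephasing channel after each encoding gate implements randomized smoothing [2]. This gives a certified radius that holds regardless of the trainable part of the circuit. Their experiments also show a wide gap between this radius and what attacks achieve, and they ask for guarantees that use more information about the classifier.

The strongest such guarantee is a *complete* certificate, which accepts whenever the classifier is robust. Whether it can be computed may depend on the noise. Phase damping is one choice, but hardware also supplies relaxation, erasure and bit flips. We therefore ask which noise channels make an encoding completely certifiable.

We answer this for every channel that follows a Hamiltonian encoding gate. We work at the scale of the certificates in [1], where the adversary moves the vector of angles by a constant Euclidean distance $r$, and we allow a constant margin in the score. Let $\mathcal S$ be the span of the Kraus operators of the noise. The complexity of detecting an adversarial example is as follows.

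| Type | Condition | Example after $RZ$ | $\ell_\infty$ ball | $\ell_2$ ball | Circuit runs |
|---|---|---|---|---|---|
| I | $\mathcal SH\subseteq\mathcal S$ | phase damping | BQP-complete | BQP-complete | $N^{\Theta(r^2)}$ |
| II | not I, and $H\in\mathcal S^\dagger\mathcal S$ | amplitude damping | NP-complete | equivalent to best product state | $N^{\Theta(r^2)}$ |
| III | $H\notin\mathcal S^\dagger\mathcal S$ | bit flip, no noise | QCMA-complete | QCMA-complete | $2^{\tilde\Theta(\sqrt N)}$ |

In row II, the upper bounds use quantum reductions and the hardness results need a sufficiently small margin. The last column assumes a gate that depends on its angle, a sufficiently large constant $r$, and large $N$.

The contributions are the following.

- We classify complete certification for all such gates (Theorem 2). Unless NP ⊆ BQP, $\ell_\infty$ certification is efficient at all constant radii and margins **if and only if** the noise factors through the smoothing channel of [1] (Corollary 1).
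- We explain the classification through Taylor expansions. For types I and II, a circuit of any size is uniformly close on the ball to a polynomial of constant degree. The two types differ in which norm of its coefficients is bounded (Theorem 1).
- We determine, up to constants in the exponent for types I and II and a logarithm for type III, how many runs of the noisy device a complete certificate needs (Theorem 3).

## II. Background

**Notations and Definitions:** We write $|u|$ for the Euclidean norm. The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$. The vectorization of a matrix $K$ is $|K\rangle\!\rangle$. Complexity classes are classes of promise problems. QCMA has a classical witness and a quantum verifier. A *quantum reduction* is a many-one reduction computed in quantum polynomial time with success probability at least $2/3$. All hardness results use deterministic classical reductions.

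**Noisy Encoding Gates:** A *gate* consists of a Hermitian matrix $H$ on $\mathbb C^q$ and a channel $\mathcal N$ from $\mathbb C^q$ to a finite-dimensional system. It acts as
$$\Lambda_\theta(\rho)=\mathcal N(U_\theta\rho U_\theta^\dagger),\qquad U_\theta=e^{-i\theta H}.$$
Choose linearly independent Kraus operators $K_j$ of $\mathcal N$ and set
$$\mathcal S=\operatorname{span}\{K_j\},\qquad \mathcal S^\dagger\mathcal S=\operatorname{span}\{K_i^\dagger K_j\}.$$
The gate is fixed and is not part of the input. In statements about running time, $H$ and the $K_j$ have algebraic entries.

If $H=\sum_\lambda\lambda P_\lambda$, the Gaussian smoothing channel of [1] is
$$\mathcal E_\sigma(\rho)=\mathbb E\,U_{\sigma Z}\rho U_{\sigma Z}^\dagger=\sum_{\lambda,\mu}e^{-\sigma^2(\lambda-\mu)^2/2}P_\lambda\rho P_\mu ,$$
where $Z$ is standard normal. For the gate $RZ$ this is phase damping.

**Quantum Classifiers:** A classifier contains $N$ encoding gates with angles $\theta\in\mathbb R^N$, interleaved with arbitrary angle-independent channels on any number of registers. It ends with a binary measurement. Let $g(\theta)$ be the probability of class 1. The score of a data point $x\in\mathbb R^d$ is
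$$y(x)=g(Ax+b).$$
The matrix $A$ allows data re-uploading, rescaled features and a classical linear layer. As the input of an algorithm, a classifier is a circuit over a fixed universal gate set together with the encoding gate. A *run* chooses $\theta$ and returns one bit with mean $g(\theta)$.

**Adversarial Robustness:** Complete certification amounts to deciding the following problem.

**Definition 1 ($\mathrm{Attack}_p(r,\varepsilon)$).** Let $p\in\{2,\infty\}$. The input is a classifier, a point $x$ and a ball $\Omega=\{\delta:\|\delta\|_p\le a\}$, with rational data. It is promised that $|A\delta|\le r$ for all $\delta\in\Omega$. Distinguish
$$\text{YES: }\min_{\delta\in\Omega}y(x+\delta)\le\tfrac12-\varepsilon,\qquad \text{NO: }\min_{\delta\in\Omega}y(x+\delta)\ge\tfrac12+\varepsilon .$$

If each feature is loaded $L$ times, one can take $r=a\sqrt L$ for $p=2$ and $r=a\sqrt{Ld}$ for $p=\infty$. For $\mathcal N=\mathcal E_\sigma$, the certificate of [1] proves robustness when $r<\sigma\Phi^{-1}(y(x))$, where $\Phi$ is the normal distribution function. Otherwise it gives no answer.

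**Definition 2 (Best Product State, $\mathrm{BPS}(k,\gamma)$).** The input is a number $t$ and a matrix $0\preceq M\preceq\mathbb I$ on $(\mathbb C^n)^{\otimes k}$. Let $h(M)$ be the maximum expectation of $M$ in $z_1\otimes\dots\otimes z_k$, over real unit vectors $z_j$. Distinguish $h(M)\ge t+\gamma$ from $h(M)\le t$.

## III. Related Works

Certificates based on noise [1], [3] or on hypothesis testing [4] use a few output probabilities and hold for every classifier consistent with them. Mohapatra et al. [5] add derivative information for classical Gaussian smoothing. They observe that the full Taylor series would give a tight certificate. Exact verification against perturbations of quantum states is a semidefinite program of size exponential in the number of qubits [6]. Assolini et al. [7] verify variational circuits against classical perturbations by abstract interpretation, and prove that the general verification problem is hard. These works do not classify the problem by the noise.

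The two algebraic conditions come from quantum metrology. The condition $\mathcal SH\subseteq\mathcal S$ is the support condition behind finite RLD information and classical channel simulation [8], [9]. The condition $H\in\mathcal S^\dagger\mathcal S$ separates the standard quantum limit from Heisenberg scaling [10]–[12]. We take from this literature both the Stinespring gauge in the proof of Theorem 1 and the error-correcting code for type III. Types I and II have the same metrological scaling, yet we show that they behave very differently for certification.

Several other tools are borrowed. Local classical surrogates of circuits are studied in [13], and general parameter-shift rules in [14]. Our classical step for type I is a standard dimension reduction for tensors of bounded Frobenius norm [15]; see [16] for a related use with Gaussian smoothing. The lower bound in Theorem 3(a) adapts the moment-matching idea of statistical-query lower bounds [17].

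## IV. Methods

All proofs are in the appendix.

### A. Three Types of Encoding Gates

**Definition 3.** A gate has *type I* if $\mathcal SH\subseteq\mathcal S$, *type III* if $H\notin\mathcal S^\dagger\mathcal S$, and *type II* otherwise.

The types are disjoint, because type I implies $H=\sum_jK_j^\dagger(K_jH)\in\mathcal S^\dagger\mathcal S$. The first type has a direct interpretation.

**Lemma 1 (Type I: Smoothing Is a Factor of the Noise).** *A gate has type I if and only if $\mathcal N=\mathcal N'\circ\mathcal E_\sigma$ for some channel $\mathcal N'$ and some $\sigma>0$.*

### B. Polynomial Surrogates

Fix $\theta$. Write the Taylor polynomial of degree $k$ of $u\mapsto g(\theta+u)$ as
$$p_k(u)=\sum_{j\le k}\langle T_j,u^{\otimes j}\rangle ,$$
with symmetric tensors $T_j$.

**Theorem 1 (Size-Independent Surrogates).** *The following hold for every classifier, with constants independent of $N$, of $\theta$ and of the circuit.*

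*(a) For types I and II there is $\kappa$ such that, for all $k$ and $u$,*
$$|g(\theta+u)-p_k(u)|\le2^{-k}e^{4\kappa|u|^2}.$$
*For every gate, the left side is at most $2^{-k}e^{4\|H\|\sqrt N|u|}$.*

*(b) For types I and II and each $k\ge2$ there is $C_k$ such that*
$$p_k(u)=\langle(1,u)^{\otimes k},\,M\,(1,u)^{\otimes k}\rangle$$
*for a real symmetric $M$ with $\|M\|\le C_k$.*

*(c) For type I, with $\sigma$ from Lemma 1,*
$$\sum_j j!\,\sigma^{2j}\|T_j\|_F^2\le1 .$$

By (a), polynomially many runs reduce certification for types I and II to a classical optimization problem. The Frobenius bound in (c) leaves only a constant number of relevant directions, which can be searched. The operator bound in (b) permits many relevant directions. Our hardness proofs show that every type II gate can exploit them.

### C. The Complexity of Complete Certification

The following is the **main** result.

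**Theorem 2 (Trichotomy).** *Fix a gate with algebraic entries, a constant $r>0$, and $p\in\{2,\infty\}$. Margins $\varepsilon$ are constants in $(0,1/4]$.*

*(a) **Type I.** $\mathrm{Attack}_p(r,\varepsilon)$ is BQP-complete for every $\varepsilon$.*

*(b) **Type II.** $\mathrm{Attack}_p(r,\varepsilon)$ has a quantum reduction to a language in NP for every $\varepsilon$. The problem $\mathrm{Attack}_\infty(r,\varepsilon)$ is NP-hard for all sufficiently small $\varepsilon$.*

*(c) **Type II, Euclidean balls.** For every $\varepsilon$ there are $k,\gamma$ such that $\mathrm{Attack}_2(r,\varepsilon)$ has a quantum reduction to $\mathrm{BPS}(k,\gamma)$. Conversely, for all constants $k$ and $\gamma>0$, the problem $\mathrm{BPS}(k,\gamma)$ reduces to $\mathrm{Attack}_2(r,\varepsilon)$ for all sufficiently small $\varepsilon$.*

*(d) **Type III.** $\mathrm{Attack}_p(r,\varepsilon)$ is QCMA-complete for every $\varepsilon$.*

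*All hardness results hold even when each feature enters exactly one gate. All upper bounds access the circuit only through runs.*

**Corollary 1 (Smoothing Is Necessary and Sufficient).** *Assume NP ⊄ BQP. For a gate with algebraic entries, $\mathrm{Attack}_\infty(r,\varepsilon)$ is in BQP for all constants $r,\varepsilon>0$ if and only if $\mathcal N=\mathcal N'\circ\mathcal E_\sigma$ for some channel $\mathcal N'$ and some $\sigma>0$.*

*The same equivalence holds for $\mathrm{Attack}_2$, provided that 3-SAT with $n$ clauses has no quantum algorithm of running time $2^{\sqrt n\,\mathrm{polylog}\,n}$.*

### D. Certification on the Device

Now suppose that the certifier knows $A,b,x,\Omega$ and has unlimited classical time, but learns about the circuit only through adaptively chosen runs. Let $Q_p(N,r)$ be the least number of runs that solves $\mathrm{Attack}_p(r,1/10)$ with probability $2/3$ for all classifiers with at most $N$ encoding gates.

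**Theorem 3 (Number of Runs).** *Let $p\in\{2,\infty\}$.*

*(a) For a gate of type I or II with $\Lambda_\theta$ nonconstant, there are $c,C,r_0>0$ such that, for every $r\ge r_0$ and all $N\ge N_0(r)$,*
$$N^{cr^2}\le Q_p(N,r)\le N^{Cr^2}.$$

*(b) For a gate of type III and any $r>0$, there are $c,C>0$ such that, for all large $N$,*
$$2^{c\sqrt N}\le Q_p(N,r)\le N^{C\sqrt N}.$$

Part (a) applies to the phase-damped classifiers of [1]. Their gap between certificate and attack can be closed, up to the margin, with polynomially many runs. If the certifier can only run the noisy device, the degree of that polynomial must grow like $r^2$.

### E. Additional Remarks

*a) Weak dephasing.* By Lemma 1, inserting $\mathcal E_\sigma$ before the existing noise turns any gate into one of type I. The constants deteriorate as $\sigma\to0$. Changing each gate by $\eta$ in diamond norm changes a score by at most $N\eta$, so the hard instances with $N\le\varepsilon/(2\eta)$ keep half of their margin.

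*b) Scope.* The results concern worst-case circuits and angles that are affine in the data. The hard circuits use ideal operations outside the encoding gates. The polynomial running times can have large degree, and we do not claim that the algorithms are practical.

## V. Examples

We report no numerical experiments. Instead we classify standard noise models after $RZ(\theta)$, for which $H=Z/2$. In this section $X,Y,Z$ are the Pauli matrices.

### A. Pauli Noise

Here $\mathcal S$ is spanned by the Pauli matrices that occur with positive probability. Phase damping and depolarizing noise have type I. Bit-flip noise has $\mathcal S^\dagger\mathcal S=\operatorname{span}\{\mathbb I,X\}$ and thus type III, like the noiseless gate. Noise with $\mathcal S=\operatorname{span}\{\mathbb I,X,Y\}$ has type II, since $Z\notin\mathcal S$ but $XY=iZ$.

### B. Amplitude Damping and Erasure

Amplitude damping with $0<\nu<1$ has $K_0=\operatorname{diag}(1,\sqrt{1-\nu})$ and $K_1=\sqrt\nu\,|0\rangle\langle1|$. The space $\mathcal S^\dagger\mathcal S$ contains $\mathbb I$ and $|1\rangle\langle1|$, hence $Z$. The diagonal matrices in $\mathcal S$ are multiples of $K_0$, so $K_0Z\notin\mathcal S$. The gate has type II.

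Erasure with probability in $(0,1)$ also has type II. Its Kraus operators are multiples of the embedding of the qubit, of $|e\rangle\langle0|$ and of $|e\rangle\langle1|$. Their products span all $2\times2$ matrices, while the embedding times $Z$ is not in $\mathcal S$.

Thus $\ell_\infty$ certification at a small constant margin remains NP-hard when 99% of the encoded qubits are erased. Any fixed positive amount of phase damping places it in BQP.

## VI. Conclusion

Randomized smoothing was proposed in [1] as one way to make an encoding certifiable. For complete certification at constant radius and margin, and under the assumptions of Corollary 1, it is the only way for noise that follows a Hamiltonian gate. All other such noise leads to one of two harder problems, determined by the Kraus span.

Natural next cases are nonlinear feature maps and noise that acts during the encoding pulse. The logarithmic gap in the exponent of Theorem 3(b) also remains open.

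## Appendix

We use three published results.

**Fact 1** [18]. There is $\gamma>0$ such that, given a 3-regular graph and a number $\mu_0$, it is NP-hard to distinguish $\mu\ge\mu_0+\gamma$ from $\mu\le\mu_0$. Here $\mu$ is the largest fraction of edges in a cut.

**Fact 2** [19]. A 3-SAT formula with $n$ clauses can be converted, in time $2^{\sqrt n\,\mathrm{polylog}\,n}$, into a bipartite matrix $0\preceq M\preceq\mathbb I$. Its maximum over complex product states is $1$ if the formula is satisfiable, and at most $1/2$ otherwise.

**Fact 3** [20]. Let $E$ be an isometry such that every $E^\dagger(K_i^\dagger K_j\otimes\mathbb I)E$ is a multiple of the identity. Then some channel $\mathcal R$ satisfies $\mathcal R\big((\mathcal N\otimes\mathrm{id})(E\rho E^\dagger)\big)=\rho$ for all $\rho$.

Applying the gate to half of a maximally entangled state gives its Choi state
$$\omega_\theta=\frac1q\sum_j|K_jU_\theta\rangle\!\rangle\langle\!\langle K_jU_\theta| .$$
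The support of $\omega_0$ is the vectorization of $\mathcal S$. The states $\omega_\theta$ form the orbit of $\omega_0$ under a one-parameter unitary group. Let $\dot\omega$ be the derivative at $0$.

### Lemma 1: Proof

Suppose that $\mathcal SH\subseteq\mathcal S$. Each $P_\lambda$ is a polynomial in $H$, so $K_jP_\lambda\in\mathcal S$. The linear map $\mathcal N'=\mathcal N\circ\mathcal E_\sigma^{-1}$ preserves trace and has Choi matrix
$$\frac1q\sum_{j,\lambda,\mu}e^{\sigma^2(\lambda-\mu)^2/2}\,|K_jP_\lambda\rangle\!\rangle\langle\!\langle K_jP_\mu| .$$
This matrix is Hermitian, is supported within the support of $\omega_0$, and tends to $\omega_0$ as $\sigma\to0$. It is therefore positive semidefinite for small $\sigma>0$, and $\mathcal N'$ is a channel.

Conversely, let $\mathcal N=\mathcal N'\circ\mathcal E_\sigma$, where $\mathcal N'$ has Kraus operators $K_j'$. The support of a Gaussian average of a continuous family of positive semidefinite matrices is the sum of their supports. Hence $\mathcal S=\operatorname{span}\{K'_jU_z:j,\ z\in\mathbb R\}$. This gives $\mathcal SU_t\subseteq\mathcal S$ for all $t$. Differentiate at $t=0$. ∎

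### Theorem 1: Proof

Absorb each $U_{\theta_i}$ into the preceding channel, so that $\theta=0$. Let $V=\sum_jK_j\otimes|j\rangle$.

For types I and II, some matrix $h$ on the environment satisfies $V^\dagger(\mathbb I\otimes h)V=H$. Taking its Hermitian part, we may assume $h=h^\dagger$. Define
$$V(z)=(\mathbb I\otimes e^{izh})\,V\,e^{-izH}=\sum_{j\ge0}z^jV_j .$$
For real $z$ this is a Stinespring isometry of $\Lambda_z$. The choice of $h$ gives
$$V_0^\dagger V_1=0. \tag{1}$$

Purify the rest of the circuit and insert $V(z_i)$ at gate $i$. The final vector $\psi(z)$ is entire in $z\in\mathbb C^N$. If $\Pi$ is the measurement operator of class 1, then
$$g(z)=\langle\psi(\bar z)|\Pi|\psi(z)\rangle$$
is an entire extension of $g$.

**(a)** By (1), $V(it)^\dagger V(it)=\mathbb I+O(t^2)$ for small real $t$. For all real $t$, we have $\|V(it)\|\le e^{(\|h\|+\|H\|)|t|}$. Together these give a constant $\kappa$ with
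$$\|V(s+it)\|=\|V(it)\|\le e^{\kappa t^2/2}\qquad(s,t\in\mathbb R).$$
Multiplying the norms along the circuit gives $|g(z)|\le e^{\kappa|\operatorname{Im}z|^2}$. Cauchy's estimate for $w\mapsto g(wu)$ on the circle $|w|=2$ yields
$$|\langle T_j,u^{\otimes j}\rangle|\le2^{-j}e^{4\kappa|u|^2}.$$
Summing over $j>k$ proves the first bound.

For an arbitrary gate take $h=0$. Then $|g(z)|\le e^{2\|H\|\sqrt N|\operatorname{Im}z|}$, and the same argument applies.

**(b)** Truncating each $V(t)$ at degree $k$ does not change $p_k$. Choose $c\ge1$ with $c^2\ge\sum_{j=1}^k\|V_j\|^2$. In orthonormal bases $e_0,\dots,e_k$ and $f_0,f_1$, define
$$\xi(t)=e_0+ct\,e_1+c\sum_{j=2}^kt^{j-1}e_j,\qquad \eta(t)=f_0+tf_1,$$
$$W=f_0e_0^T\otimes V_0+c^{-1}f_0e_1^T\otimes V_1+c^{-1}\sum_{j=2}^kf_1e_j^T\otimes V_j .$$
Then $(\eta(t)^T\otimes\mathbb I)W(\xi(t)\otimes\mathbb I)=\sum_{j\le k}t^jV_j$. By (1) and Cauchy–Schwarz,
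$$\Big|W\sum_je_j\otimes\phi_j\Big|^2=|\phi_0|^2+\frac{|V_1\phi_1|^2}{c^2}+\frac1{c^2}\Big|\sum_{j\ge2}V_j\phi_j\Big|^2\le\sum_j|\phi_j|^2 .$$
So $W$ is a contraction.

Replace every encoding gate by a copy of $W$ with its own control register. The whole circuit becomes a contraction $\mathbf W$ that does not depend on $u$. With $\boldsymbol\xi=\bigotimes_i\xi(u_i)$ and $\boldsymbol\eta=\bigotimes_i\eta(u_i)$, the truncated final vector is $(\boldsymbol\eta^T\otimes\mathbb I)\mathbf W\boldsymbol\xi$. Its expectation of $\Pi$ equals
$$\langle\boldsymbol\xi\otimes\boldsymbol\eta,\ X\,\boldsymbol\xi\otimes\boldsymbol\eta\rangle,\qquad X=(\mathbf W\otimes\mathbb I)^\dagger(\mathrm{SWAP}\otimes\Pi)(\mathbf W\otimes\mathbb I).$$
The swap exchanges the output control registers with the registers holding $\boldsymbol\eta$. The matrix $X$ is Hermitian and $\|X\|\le1$.

Each coordinate of $\boldsymbol\xi\otimes\boldsymbol\eta$ is a multiple of a monomial in $u$. At a gate whose variable is absent from the monomial, the coordinate must have index $(e_0,f_0)$. A monomial of degree $j$ therefore appears in at most $(2k+2)^j$ coordinates, with coefficients at most $c^j$.

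For $j\le k$, choose one coordinate of $(1,u)^{\otimes k}$ for each monomial of degree $j$. This writes the degree-$j$ part of $\boldsymbol\xi\otimes\boldsymbol\eta$ as $L_j(1,u)^{\otimes k}$. The columns of $L_j$ have disjoint supports, so $\|L_j\|\le(c\sqrt{2k+2})^j$. Take $M$ to be the entrywise real part of $\sum_{i+j\le k}L_i^\dagger XL_j$.

**(c)** By Lemma 1, $g(u)=\mathbb Ef(u+\sigma Z)$. Here $Z$ is standard normal in $\mathbb R^N$, and $f\in[0,1]$ is the score of the circuit with noise $\mathcal N'$. The orthonormal Hermite coefficients of $f(\sigma\,\cdot)$ are $\sigma^{|\alpha|}\partial^\alpha g(0)/\sqrt{\alpha!}$. Bessel's inequality gives
$$\sum_jj!\,\sigma^{2j}\|T_j\|_F^2=\sum_\alpha\frac{\sigma^{2|\alpha|}(\partial^\alpha g(0))^2}{\alpha!}\le\mathbb Ef(\sigma Z)^2\le1 .\qquad∎$$

### Learning the Surrogate

**Lemma 2.** *For any gate and $k\ge1$, one can compute from $((N+1)(2+r))^{O(k)}\varepsilon^{-2}$ runs a rational polynomial $\hat p$ of degree at most $k$ with the following property. With probability at least $2/3$, the absolute differences between the coefficients of $\hat p$ and $p_k$ sum to at most $\varepsilon/(4(1+r)^k)$. In particular, $|\hat p-p_k|\le\varepsilon/4$ on the ball of radius $r$.*

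*Proof.* As a function of any one angle, $g$ lies in the finite-dimensional, translation-invariant space spanned by the functions $e^{i(\lambda-\mu)t}$. Evaluations at rational points span the dual of this space. Hence there is a fixed rule
$$f'(t)=\sum_lw_lf(t+s_l)$$
with rational $s_l$. For real $f$ the weights may be taken real.

Iterating the rule writes each $\partial^\alpha g(\theta)$, $|\alpha|\le k$, as a combination of values of $g$ with total absolute weight $2^{O(k)}$. Sample a term in proportion to its absolute weight and perform one run there. There are at most $(N+1)^k$ coefficients. By Hoeffding's inequality and a union bound, $2^{O(k)}\zeta^{-2}\log(N+2)$ runs per coefficient estimate all of them within $\zeta$. Take $\zeta=\varepsilon/(4(1+r)^k(N+1)^k)$. ∎

### Theorem 2: Proof of the Upper Bounds

For type III, the witness is a point $\delta\in\Omega$ rounded toward zero to polynomially many bits. The verifier estimates $y(x+\delta)$. This proves membership in QCMA.

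For types I and II, put $\theta=Ax+b$. Choose a constant $k\ge2$ for which the error in Theorem 1(a) is at most $\varepsilon/4$ when $|u|\le r$. Lemma 2 takes polynomial time and gives, with probability at least $2/3$,
$$|\hat p(A\delta)-y(x+\delta)|\le\varepsilon/2\qquad(\delta\in\Omega). \tag{2}$$
We condition on the success of Lemma 2. The remaining steps are classical. Their constants may depend on the gate, $r$ and $\varepsilon$.

**(b)** By (2) and rounding, the instance is YES exactly when some $\delta\in\Omega$ with polynomially many bits satisfies $\hat p(A\delta)<1/2$. This is an NP statement.

**(a)** By Theorem 1(c) and Lemma 2, the symmetric tensors of $\hat p$ satisfy $\sum_{j=1}^k\|\hat T_j\|_F^2\le C$. In particular, $\hat p$ has a constant Lipschitz bound on the ball of radius $r$.

Let $F_j$ be the $N\times N^{j-1}$ flattening of $\hat T_j$. Let $P$ project onto the top $\min(\ell,N)$ eigenvectors of $\sum_jF_jF_j^T$. This matrix has trace at most $C$, so
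$$|F_j^Tw|\le\sqrt{C/\ell}\,|w|\qquad\text{whenever }Pw=0 .$$
Replacing the factors $u$ by $Pu$ one at a time gives, for $|u|\le r$,
$$|\hat p(u)-\hat p(Pu)|\le\sqrt{C/\ell}\sum_{j\le k}jr^j\le\varepsilon/8 ,$$
once $\ell$ is a large enough constant.

Take a $\nu$-net of the ball of radius $r$ in the range of $P$. For constant $\nu$, it has constant size. For each net point $v$, use convex optimization to find $\delta_v\in\Omega$ minimizing $|PA\delta-v|$ up to error $\nu$.

Let $\delta^*$ minimize $\hat p(A\delta)$ on $\Omega$, and let $v$ lie within $\nu$ of $PA\delta^*$. Then $|PA\delta_v-PA\delta^*|\le3\nu$. For small constant $\nu$,
$$\hat p(A\delta_v)\le\hat p(A\delta^*)+\varepsilon/4+O(\nu)<\hat p(A\delta^*)+\varepsilon/2 .$$
Answer YES if some $\hat p(A\delta_v)<1/2$, and NO otherwise. This is correct by (2).

**(c)** By Theorem 1(b) and Lemma 2, $\hat p$ has a representation as in Theorem 1(b) with norm at most $C_k+1$. The conditions for a matrix to represent $\hat p$ are linear. Semidefinite programming therefore finds one with norm at most $C_k+2$.

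Substitute $u=aAw$ with $|w|\le1$, and note that $\|aA\|\le r$. Define the set of unit vectors
$$\mathcal Z=\{(1,w,s)/\sqrt2:\ |w|^2+s^2=1\}\subset\mathbb R^{d+2}.$$
We obtain a matrix $M'$ of constant norm with $-\hat p(aAw)=\langle z^{\otimes k},M'z^{\otimes k}\rangle$ for $z\in\mathcal Z$. Let $m^*$ be the maximum of this expression on $\mathcal Z$.

To enforce the constraint, put $D=|0\rangle\langle0|-\mathbb I/2$, where $|0\rangle$ is the first coordinate vector, and
$$Y=\sum_{j=2}^k(\mathbb I-\mathrm{SWAP}_{1j})+D\otimes D\otimes\mathbb I .$$
For real unit vectors $z_1,\dots,z_k$, set $e_j=\sqrt{1-\langle z_1,z_j\rangle^2}$ and $t=\langle z_1,Dz_1\rangle$. Since $\|z_1z_1^T-z_2z_2^T\|=e_2$, the expectation of $Y$ in their product satisfies
$$\langle Y\rangle\ge\sum_je_j^2+t^2-|t|e_2\ge\tfrac12\Big(\sum_je_j^2+t^2\Big).$$
After changes of sign, all $z_j$ thus lie within $O(\sqrt{\langle Y\rangle})$ of a single $z\in\mathcal Z$. It follows that, for $\lambda>0$,
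$$\langle M'-\lambda Y\rangle\le m^*+O(\sqrt{\langle Y\rangle})-\lambda\langle Y\rangle\le m^*+O(1/\lambda).$$
Also, $\langle Y\rangle=0$ in $z^{\otimes k}$ for $z\in\mathcal Z$. For a large constant $\lambda$, the maximum of $M'-\lambda Y$ over real product states therefore lies in $[m^*,m^*+\varepsilon/4]$. Shift and rescale this matrix to lie between $0$ and $\mathbb I$. By (2), the result is an instance of $\mathrm{BPS}(k,\gamma)$ with constant $\gamma>0$. ∎

### Theorem 2: Proof of Hardness

We take $A=\mathbb I$ and $x=b=0$. Two conventions apply throughout.

First, it suffices in (b) and (c) to produce a constant gap around any known threshold $t\in[0,1]$. Mixing with a coin replaces the score $g$ by $(g+1-t)/2$, which moves the threshold to $1/2$.

Second, we describe exact channels. They consist of fixed constant-size gadgets with algebraic entries, given circuits, reversible classical computations, and measurements on spaces of polynomial dimension. They can be compiled in polynomial time with arbitrarily small constant total error.

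**(a)** The classifier can ignore its data and perform any BQP computation.

**(b), (c)** We first extract a useful qubit from any gate with $\mathcal SH\not\subseteq\mathcal S$. Let $P$ project onto the support of $\omega_0$. Then
$$(\mathbb I-P)\dot\omega P=-\frac iq\sum_j(\mathbb I-P)|K_jH\rangle\!\rangle\langle\!\langle K_j|\ne0 ,$$
because the $K_j$ are linearly independent and some $K_jH\notin\mathcal S$. Choose unit vectors $e_0\in\operatorname{ran}P$ and $e_1\in\ker P$ with $c=\langle e_1|\dot\omega|e_0\rangle>0$, and extend them to an orthonormal basis.

Apply to $\omega_\theta$ the channel with Kraus operators $|0\rangle\langle e_0|+|1\rangle\langle e_1|$ and $|0\rangle\langle e_l|$, $l\ge2$. The resulting qubit $\chi_\theta$ has entries
$$\chi_\theta^{10}=c\theta+O(\theta^2),\qquad\chi_\theta^{11}=O(\theta^2).$$
The second estimate holds because $\chi_\theta^{11}$ is smooth, nonnegative and zero at $0$.

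We may decrease $r$, since this preserves the promise. The implicit constants below do not depend on $r$ or on the number of qubits.

For $|u|\le r$, let $\Sigma(u)$ be the block of $\bigotimes_i\chi_{u_i}$ on the span of the strings of Hamming weight one. Put $\pi_0=\prod_i\chi_{u_i}^{00}$ and $w_i=\chi^{10}_{u_i}/\chi^{00}_{u_i}$. For small $r$,
$$\pi_0=1-O(r^2),\qquad |w-cu|=O(r^2).$$
The matrices $\Sigma(u)$ and $\pi_0ww^\dagger$ agree off the diagonal, and both have diagonal entries $O(u_i^2)$. Hence
$$\Sigma(u)=c^2uu^T+D+R,\qquad \|D\|_1=O(r^2),\quad\|R\|_1=O(r^3), \tag{3}$$
with $D$ diagonal. A circuit can test for weight one and convert the position of the $1$ to binary. It can therefore perform any prescribed measurement on this block efficiently.

*The $\ell_\infty$ ball.* Let $G$ be the adjacency matrix of a 3-regular graph on $n$ vertices. Let it act on the weight-one subspace of $n$ qubits, and as zero elsewhere. Since $\|G\|\le3$, the matrix $\mathbb I/2+G/6$ is a valid measurement operator. We use it for class 1. As $G$ has zero diagonal, (3) gives
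$$g(u)=\tfrac12+\tfrac{c^2}6\,u^TGu+O(r^3).$$
The form $u^TGu$ is multilinear, so its minimum on the cube $\|u\|_\infty\le r/\sqrt n$ is attained at a vertex. That minimum is $3r^2(1-2\mu)$. Thus
$$\min g=\tfrac12+c^2r^2(\tfrac12-\mu)+O(r^3).$$
For a sufficiently small constant $r$, the two cases of Fact 1 are separated by at least $c^2r^2\gamma/2$. A close rational lower approximation of the radius preserves a constant gap. This proves NP-hardness.

*The $\ell_2$ ball.* Let $M$ be an instance of $\mathrm{BPS}(k,\gamma)$ and put $B=\lceil1/r\rceil$. Use $k$ registers of $nB$ qubits, with angle vectors $u^1,\dots,u^k$.

Let $J:\mathbb C^{nB}\to\mathbb C^n$ sum each group of $B$ coordinates and divide by $\sqrt B$. Then $JJ^T=\mathbb I$, and every column of $J$ has squared norm $1/B$. For $D$ in (3), this gives $\|JDJ^T\|_1\le\|D\|_1/B=O(r^3)$. Consequently
$$\big\|J\Sigma(u^j)J^T-c^2(Ju^j)(Ju^j)^T\big\|_1=O(r^3).$$

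For class 0, use the operator $(J^{\otimes k})^TMJ^{\otimes k}$ on the product of the weight-one subspaces, and zero elsewhere. Then
$$1-g(u)=c^{2k}\Big\langle\bigotimes_jJu^j,\ M\bigotimes_jJu^j\Big\rangle+O_k(r^{2k+1}).$$
On the ball $|u|\le r$, we have $\prod_j|Ju^j|^2\le(r^2/k)^k$. Equality holds for $u^j=(r/\sqrt k)J^Tz_j$ with arbitrary real unit vectors $z_j$. Therefore
$$1-\min g=(c^2r^2/k)^k\,h(M)+O_k(r^{2k+1}).$$
A sufficiently small constant $r$ leaves a constant gap.

**(d)** The space $\mathcal S^\dagger\mathcal S$ is closed under adjoints and contains $\mathbb I$. The Hilbert–Schmidt component of $H$ orthogonal to it is thus Hermitian, traceless and nonzero. It is a positive multiple of $\rho_0-\rho_1$ for two density matrices, and $c=\operatorname{Tr}H(\rho_0-\rho_1)>0$.

Following [11], let $E$ map $|0\rangle,|1\rangle$ to purifications of $\rho_0,\rho_1$ with orthogonal supports on the ancilla. For any operator $O$ on the system,
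$$E^\dagger OE=\operatorname{diag}(\operatorname{Tr}\rho_0O,\ \operatorname{Tr}\rho_1O).$$
So Fact 3 applies, and $E^\dagger HE$ equals $\operatorname{diag}(c/2,-c/2)$ up to a multiple of $\mathbb I$.

Let $D_l$ be Kraus operators of $\mathcal R\circ(\mathcal N\otimes\mathrm{id})$. Exact recovery gives $D_lE=a_l\mathbb I$ for scalars $a_l$. Hence
$$\sum_l\bar a_lD_l=E^\dagger\sum_lD_l^\dagger D_l=E^\dagger .$$
The corrected gate $\rho\mapsto\sum_lD_lU_\theta E\rho E^\dagger U_\theta^\dagger D_l^\dagger$ is therefore the identity at $\theta=0$, with derivative $-i[E^\dagger HE,\rho]$. It lies within $O(\theta^2)$ of $RZ(c\theta)$ in diamond norm.

Take a QCMA verifier with $n$ witness bits and error at most $1/10$. Prepare $n$ qubits in $|+\rangle$. Apply $B$ corrected gates to each, with distinct features, and measure in the basis $|\pm\rangle$. Give the resulting string to the verifier, and output class 0 exactly when it accepts. In a NO instance, $g\ge0.9$ at every angle vector.

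In a YES instance with witness $w$, set all angles on qubit $j$ to $w_j\pi/(cB)$. Ideal rotations would produce $w$ with certainty. The cube of radius $\pi/(cB)$ in $\mathbb R^{nB}$ has squared Euclidean radius $\pi^2n/(c^2B)$, and the accumulated gate error is $O(n/B)$.

Take $B=C'n$ with a large constant $C'$. Then the error is at most $1/10$, and a slightly larger cube of rational radius lies in a Euclidean ball of rational radius at most $r$. The chosen point lies in both sets and has $g\le0.2$. ∎

### Corollary 1: Proof

The first statement follows from Lemma 1, Theorem 2 and NP ⊆ QCMA.

For the second, consider the contraction $J_0(v,w)=(v+iw)/\sqrt2$. It maps the real unit vectors onto the complex sphere of radius $1/\sqrt2$. For $M$ from Fact 2, the value $h\big((J_0\otimes J_0)^\dagger M(J_0\otimes J_0)\big)$ is thus either $1/4$ or at most $1/8$.

By Theorem 2(c), efficient certification for a type II gate would then solve 3-SAT in quantum time $2^{\sqrt n\,\mathrm{polylog}\,n}$. By Theorem 2(d), efficient certification for a type III gate would solve it in quantum polynomial time. ∎

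### Theorem 3: Proof

**Upper bounds.** Apply Theorem 1(a) and Lemma 2, and minimize $\hat p$ with unlimited classical time. For types I and II and $r\ge1$, degree $k=O(r^2)$ suffices. For type III and fixed $r$, degree $k=O(\sqrt N)$ suffices.

**A coupling bound.** Let $g_0$ be a NO instance, and let $g_v$ be YES instances with the same $A,b,x,\Omega$, indexed by a random $v$. Suppose that
$$\mathbb E_v|g_v(\theta)-g_0(\theta)|\le\eta\qquad\text{for every }\theta .$$
Couple the executions on $g_0$ and $g_v$, using the same internal randomness and the same uniform variable for each run. The angles chosen in the execution on $g_0$ are independent of $v$. So executions with $Q$ runs differ with probability at most $Q\eta$. Correctness requires $Q\ge1/(3\eta)$.

**Lower bound in (b).** Use the construction for Theorem 2(d) with a verifier that accepts only one uniformly random string $v\in\{0,1\}^n$. Take $g_0\equiv1$. For every $\theta$, we have $\mathbb E_v(1-g_v(\theta))=2^{-n}$. The circuit has $O(n^2)$ encoding gates, so we can take $n=\Omega(\sqrt N)$.

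**Lower bound in (a).** We again take $A=\mathbb I$ and $x=b=0$.

*Step 1: two measurements.* Put $\Delta(\theta)=\|\omega_\theta-\omega_0\|_F$ and $\pi_0=\operatorname{Tr}\omega_0^2$. The orbit $\omega_\theta$ is nonconstant and has constant purity. Hence $c_0=\|\dot\omega\|_F>0$ and $\operatorname{Tr}\dot\omega\omega_0=0$.

The *check* measurement has success operator $\omega_0$. On $\omega_\theta$ it succeeds with probability $\pi_0-\Delta(\theta)^2/2$.

The *signal* measurement has operators $(\mathbb I\pm\dot\omega/c_0)/2$ and outcomes $\pm1$. Its mean $\beta(\theta)$ satisfies
$$|\beta(\theta)|\le\Delta(\theta),\qquad\beta(\theta)=c_0\theta+O(\theta^2).$$

*Step 2: one block.* Let $B$ be odd and $\tau=B^{-1/3}$. A block prepares the Choi states of $2B$ gates, arranged in pairs, and has a hidden sign $v_i$ for each gate. In each pair an independent fair coin assigns the check to one state and the signal measurement to the other.

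The block *passes* if at least a fraction $\pi_0-\tau$ of its checks succeed. It then outputs the majority of the $B$ values $v_io_i$, where $o_i$ are the signal outcomes. Otherwise it outputs a uniform sign. Let $\mu(v,\theta)$ be the mean output. For uniform $v$ and every $\theta$, we claim
$$\mathbb E_v\mu=0,\qquad\mathbb E_v\mu^2\le8\tau. \tag{4}$$

The first identity holds because $\mu$ is odd in $v$. For the second, let $\bar\Delta$ be the average of $\Delta(\theta_i)^2$ over the block. The $B$ check outcomes are independent, with average mean $\pi_0-\bar\Delta/2$. If $\bar\Delta\ge4\tau$, Hoeffding's inequality bounds the probability of passing, and hence $|\mu|$, by $e^{-2B\tau^2}\le\tau$.

If $\bar\Delta<4\tau$, condition on the coins, and let $I$ be the set of signal positions. Orthogonality of characters gives
$$\mathbb E_v\big(\mathbb E_o\,\mathrm{Maj}(v_io_i)_{i\in I}\big)^2=\sum_{\emptyset\ne T\subseteq I}\widehat{\mathrm{Maj}}(T)^2\prod_{i\in T}\beta(\theta_i)^2\le\frac1B\sum_{i\in I}\beta(\theta_i)^2\le2\bar\Delta .$$
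For the first inequality, bound each product by the average of its factors. Then use that the squared Fourier coefficients are symmetric and sum to $1$. Given the coins, passing is independent of the signal outcomes. Jensen's inequality over the coins now proves (4).

Next consider the angles $\theta_i=\lambda v_i/\sqrt B$, with $\lambda$ constant. Then $\bar\Delta=O(\lambda^2/B)$, so the block passes with probability tending to $1$ as $B\to\infty$. For large $B$, each $v_io_i$ has mean at least $c_0\lambda/(2\sqrt B)$. The majority is then $-1$ with probability at most $e^{-c_0^2\lambda^2/8}$. Fix $\lambda$ so that, for all large $B$, the block outputs $-1$ with probability at most $1/400$.

*Step 3: a function without low-degree terms.* For large $m$ there are binary linear codes $\mathcal C\subset\mathcal C'$ of length $m$ and dimensions $\lfloor m/2\rfloor$ and $\lfloor m/2\rfloor+1$, such that $\mathcal C'$ and $\mathcal C^\perp$ both have distance greater than $m/10$. Indeed, choose such a nested pair uniformly. A fixed nonzero word lies in each of $\mathcal C'$ and $\mathcal C^\perp$ with probability at most $2^{1-m/2}$. There are at most $2^{0.47m}$ words of weight at most $m/10$, so a union bound applies.

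Identify the bits $0,1$ with the signs $+1,-1$. Define $F=1$ within distance $m/20$ of $\mathcal C$, $F=-1$ within distance $m/20$ of $\mathcal C'\setminus\mathcal C$, and $F=0$ elsewhere. This function has mean zero and is invariant under $\mathcal C$. Its Fourier transform is thus supported on $\mathcal C^\perp\setminus\{0\}$, and $\hat F(T)=0$ whenever $|T|\le m/10$.

*Step 4: the classifier.* Use $m=\lfloor r^2/(8\lambda^2)\rfloor$ blocks with independent hidden signs. Choose $r_0$ so that Step 3 applies. Given the block outputs $s\in\{\pm1\}^m$, return class 1 with probability $2/3-F(s)/3$. Call this score $g_v$, and let $g_0\equiv2/3$.

The cube of radius $2\lambda/\sqrt B$ in $\mathbb R^{2mB}$ has Euclidean radius at most $r$. For either value of $p$, some admissible ball therefore contains all the points $\lambda v/\sqrt B$.

At $\theta=\lambda v/\sqrt B$, Markov's inequality shows that $s$ has at most $m/20$ negative entries with probability at least $0.95$. Hence $\mathbb EF(s)\ge0.9$ and $g_v(\theta)<0.4$. So every $g_v$ is a YES instance, while $g_0$ is a NO instance.

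For an arbitrary $\theta$, the blocks are independent, which gives
$$g_v(\theta)-\tfrac23=-\tfrac13\sum_T\hat F(T)\prod_{j\in T}\mu_j .$$
As functions of $v$, the block means $\mu_j$ are independent and centered. If $8\tau\le1$, then (4) and Step 3 give
$$\mathbb E_v\big(g_v(\theta)-\tfrac23\big)^2\le\tfrac19(8\tau)^{m/10}.$$
The coupling bound yields $Q\ge(B^{1/3}/8)^{m/20}$. Let $B$ be the largest odd integer with $2mB\le N$. For $N\ge N_0(r)$ we obtain $Q\ge N^{m/100}=N^{\Omega(r^2)}$. ∎
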